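# Memory Thresholds for the Communication Gain in Parallel Symmetric Matrix Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the classical kernels SYRK, SYR2K and SYMM on $P$ processors with $M$ words each, symmetry lowers the memory-dependent communication bound by a factor $\sqrt2$. Known algorithms attain the bound when the operands occupy a vanishing part of the memory. We study the case in which the nonsymmetric operands fill a fraction $\rho\in(0,1]$ of it. We assume that inputs are preserved, that a processor can send and receive one word per step, and that $o(M)$ extra workspace is available. We also assume $M\to\infty$ and $M,P=o(n_1^2)$, where $n_1$ is the order of the symmetric matrix.

As a count of words per processor, the known bound is attainable for every $\rho$. As a communication time, it is unattainable for SYRK and SYR2K at every $\rho>0$, and it is attainable for SYMM exactly when $\rho\le1/2$. Past these thresholds the overhead grows linearly, up to constant factors. At $\rho=1$ the optimal time of all three kernels is $\sqrt2$ times the known bound, so the gain from symmetry disappears.

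## I. Introduction

SYRK, SYR2K and SYMM each involve one symmetric $n_1\times n_1$ matrix and $m$ nonsymmetric $n_1\times n_2$ matrices, with $m=1,2,2$ respectively. Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité [1] prove a parallel communication lower bound with leading term

$$Q=\frac{m\,n_1(n_1-1)\,n_2}{P\sqrt{2M}}.$$

Their limited-memory algorithms match it when the data owned by a processor has size $o(M)$. We ask what happens for larger problems, in which the *occupancy*

$$\rho=\lim \frac{m\,n_1n_2}{PM}$$

is positive. The algorithms of [1] obtain their reuse from a resident triangle block of the symmetric matrix. Only a fraction $1-\rho$ of the memory is left for these blocks, so their bandwidth cost is at least $Q/\sqrt{1-\rho}$.

We improve both the algorithms and the lower bound. Define

$$\theta=\begin{cases}\rho&\text{for SYRK and SYR2K},\\ \max\{0,\,2\rho-1\}&\text{for SYMM}.\end{cases}$$

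In the model and asymptotic regime of §III (classical algorithms, preserved inputs, one send and one receive per step), the optimal communication time $T$ satisfies

$$\frac{1-o(1)}{1-\theta/52}\;\le\;\frac TQ\;\le\;\frac{1+o(1)}{1-(1-1/\sqrt2)\,\theta}.\tag{1}$$

The upper bound is exact at $\theta=0$ and at $\theta=1$. We do not determine the exact constant in between. In particular, SYMM and SYR2K, which have identical bounds in [1], have different optimal costs when $0<\rho\le1/2$. Table I gives numerical values.

We also show that for every $\rho$ there is an algorithm in which each processor sends and receives only $(1+o(1))Q$ words. Counting the words of the busiest processor therefore cannot prove our lower bounds. They rely on the fact that the operands must be stored somewhere *at every step*.

| $\rho$ | $1/2$ | $2/3$ | $0.9$ | $0.99$ | $1$ |
|---|---|---|---|---|---|
| Algorithms of [1], at least | 1.41 | 1.73 | 3.16 | 10 | unbounded |
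| SYRK, SYR2K: new upper bound | 1.18 | 1.25 | 1.36 | 1.41 | $\sqrt2$ |
| SYRK, SYR2K: new lower bound | 1.02 | 1.04 | 1.13 | 1.29 | $\sqrt2$ |
| SYMM: new upper bound | 1 | 1.11 | 1.31 | 1.41 | $\sqrt2$ |
| SYMM: new lower bound | 1 | 1.006 | 1.01 | 1.08 | $\sqrt2$ |
| Lower bound of [1] | 1 | 1 | 1 | 1 | 1 |

*Table I. Communication time in units of $Q$. Square SYRK in minimal memory has $\rho=2/3$.*

We prove the lower bounds in §IV, partition the computation in §V, and give the algorithms in §VI.

## II. Related Work

The method of cutting an execution into segments is due to Hong and Kung [5]. Irony, Toledo and Tiskin [6] combined it with the Loomis–Whitney inequality. Smith et al. [7] optimized the segment length and obtained the tight constant for general matrix multiplication, and Kwasniewski et al. [8] treated the parallel case. For $N$ scalar multiplications, that bound is $2N/(P\sqrt M)$.

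Beaumont et al. [2] discovered the $\sqrt2$ gain from symmetry and introduced triangle blocks. Parallel versions followed for SYRK [3] and SYMM [4]. The closest work to ours is [1], which covers all three kernels and relates triangle blocks to Steiner systems.

Our counting lemma starts from the standard Cauchy–Schwarz proof of the Loomis–Whitney inequality. The change is that a pair of resident entries is counted once over the whole execution, instead of once per segment. Eyraud-Dubois et al. [10] sharpen segment bounds in a different way, using dependencies that these kernels do not have.

Our algorithms use two known ideas. The first is that any operand of a matrix product can be kept stationary [7], [11]. The second is that dedicated servers can halve the time needed to distribute and reduce data, as in parameter-server systems [12]. We run triangle-stationary and square-stationary computations at the same time on different processors, so that storage for the operands also provides reuse.

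## III. Preliminaries

### A. Symmetric Computations

The kernels are $C\mathrel{+}=AA^T$ (SYRK), $C\mathrel{+}=AB^T+BA^T$ (SYR2K), and $C\mathrel{+}=AB$ with $A$ symmetric (SYMM).

An *S-entry* is an entry of the symmetric matrix, indexed by an unordered pair $\{i,j\}$. An *X-entry* is an entry of a nonsymmetric matrix. A *product* is one scalar multiplication. It *involves* its two factors and the output entry to which it contributes.

An off-diagonal product involves an S-entry $\{i,j\}$ with $i\ne j$ and two X-entries of one column, in rows $i$ and $j$. All three kernels have the following uniqueness property.

> **(U)** Given an X-entry in row $i$ and a row $j\ne i$, exactly one product involves that entry and the S-entry $\{i,j\}$.

There are $N=mn_1(n_1-1)n_2/2$ off-diagonal products, and $PQ=N\sqrt{2/M}$.

### B. Computation Model

A memory word holds a copy of an input entry or a partial sum of an output entry. A product needs a local word for each of its three entries. Each output is formed by adding its initial value and its products. Inputs are *preserved*: every input entry is still stored somewhere at the end.

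The network is fully connected, and communication proceeds in steps. In one step each processor sends at most one word and receives at most one word. Local operations between steps are free. The *time* $T$ is the number of steps. This is the bandwidth cost along the critical path [9], the measure used for the algorithms of [1]. Latency and arithmetic are not charged.

Our lower bounds assume neither load balance nor the atomicity condition of [1]. They allow any initial distribution of the data.

Throughout, we consider a sequence of instances satisfying

$$M\to\infty,\qquad M,P=o(n_1^2),\qquad mn_1n_2+\tfrac{n_1(n_1+1)}2\le PM,\qquad \tfrac{mn_1n_2}{PM}\to\rho\in(0,1].\tag{2}$$

Algorithms may use $(1+o(1))M$ words per processor. We write $\sigma=1-\rho$. From (2),

$$Q\sim\rho\, n_1\sqrt{M/2},\qquad M=o(Q),\qquad n_1=O(n_2),\qquad n_2/\sqrt M=o(Q).\tag{3}$$

### C. Fundamental Results

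**Lemma 1** (König [13]). *The edges of a bipartite multigraph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings.*

Thus independent transfers take $\Delta$ steps if no processor sends or receives more than $\Delta$ words.

**Lemma 2** (Wilson [14]). *Fix $q\ge2$. For every sufficiently large $g\equiv1\pmod{q(q-1)}$, a $g$-element set has a family of $q$-element blocks in which each pair of elements lies in exactly one block.*

**Lemma 3** (Beck and Fiala [15], for real vectors). *A finite family of nonnegative vectors, each with coordinate sum at most $t$, can be split into two parts such that, in every coordinate, each part sums to at most half the total plus $t$.*

*Proof.* Give every vector weight $1/2$. Call a coordinate heavy if the vectors of fractional weight sum to more than $t$ in it. There are fewer heavy coordinates than fractional weights. So we can move these weights, keeping the weighted sums in heavy coordinates fixed, until one reaches 0 or 1. Repeat until all weights are 0 or 1. After a coordinate stops being heavy, its weighted sum changes by at most $t$. ∎

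## IV. Memory Dependent Lower Bound Results

Replacing $M$ by $(1+o(1))M$ changes neither $\rho$ nor the leading term of $Q$. In this section we therefore take the memory size to be exactly $M$.

Discard all partial sums and arithmetic operations that do not contribute to the final outputs. Each product is then performed once, and no partial sum is duplicated or thrown away.

A *stay* is a maximal interval during which a given processor holds a word for a given entry. We order the events on each processor linearly. Initial stays begin one at a time, the send of a step precedes its receive, and final stays end one at a time. At most $M$ stays are open on a processor at once.

### A. Key Counting Lemma

Cut the execution of one processor into segments, placing each cut just before some stay begins. For a segment, use the following notation:

- $sM$ and $xM$ are the numbers of S-stays and X-stays open at its start;
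- $\alpha M$ and $\xi M$ are the numbers of S-stays and X-stays that begin in it;
- $a=s+\alpha$ and $b=x+\xi$.

Thus $s+x\le1$, and $s=x=0$ in the first segment.

**Lemma 4.** *Suppose the processor performs $V$ off-diagonal products, and put $v=\sqrt2\,V/M^{3/2}$. With sums taken over the segments,*

$$v^2\le\Big(\sum a\Big)\sum(b^2-x^2),\qquad v^2\le\Big(\sum b\Big)\sum(ab-sx).$$

*Proof.* A *piece* is the part of a stay that lies in one segment. Its *degree* is the number of off-diagonal products that use it. There are $M\sum a$ S-pieces, whose degrees sum to $V$. There are $M\sum b$ X-pieces, whose degrees sum to $2V$.

Suppose two stays meet a common segment. In the first such segment they are not both open at the start. Hence at most $M^2\sum(b^2-x^2)/2$ pairs of X-stays meet a common segment. Likewise, at most $M^2\sum(ab-sx)$ pairs of an S-stay and an X-stay do so.

Take an ordered pair $(\pi,\pi')$ of products, possibly equal, that use one piece of the S-entry $\{i,j\}$ with $i<j$. Map it to the X-stay used by $\pi$ in row $i$ together with the X-stay used by $\pi'$ in row $j$. These stays meet a common segment. They determine $i$ and $j$, and by (U) they determine $\pi$ and $\pi'$. The map is therefore injective over the whole execution. So the squared degrees of the S-pieces sum to at most $M^2\sum(b^2-x^2)/2$, and Cauchy–Schwarz gives the first inequality.

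Now take an ordered pair $(\pi,\pi')$ using one X-piece, whose entry lies in row $j$. Map it to the S-stay of $\pi$ together with the other X-stay of $\pi'$. Given the image, $j$ is one of the two indices of the S-entry. Once $j$ is chosen, (U) determines $\pi'$, hence the shared X-entry, and hence $\pi$. The map is at most two-to-one. So the squared degrees of the X-pieces sum to at most $2M^2\sum(ab-sx)$, and Cauchy–Schwarz gives the second inequality. ∎

### B. Bounds in Terms of Memory Contents

Let $R_S$ and $R_X$ be the numbers of S-stays and X-stays on all processors, and let $R=R_S+R_X$. For a stay $e$, let $u(e)M$ be the number of S-stays open on its processor just after $e$ begins. Define

$$Y=\sum_{\text{X-stays }e}u(e)\;\le\;R_X.$$

The next lemma shows that $R$ can be close to $PQ$ only if almost every X-stay begins on a processor that is almost full of S-entries.

**Lemma 5.** *For $1<\lambda\le\sqrt2$, put $c(\lambda)=\dfrac{2-\lambda^2}{2\lambda(\lambda^2-1)}$. Then*

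$$26\,PQ\le25R+Y+PM,\tag{4}$$

$$\sqrt2\,PQ\le\lambda R+c(\lambda)\,Y+\frac R{2M}.\tag{5}$$

*Proof.* The quantities $Mv$ of all processors sum to $PQ$. We apply Lemma 4 to three periodic segmentations, each with a uniformly random offset.

Let $Y'M$ be the sum, over all stays, of the number of S-stays open on the processor just before the stay begins. Then $Y'\le Y+R_S$.

*First segmentation.* Lemma 4 and the AM–GM inequality give

$$4v\le\sum(4a+b^2-x^2),\qquad 2v\le\sum(b+ab-sx).\tag{6}$$

Adding these,

$$6v\le\sum\big[4a+b(1+a+b)-x(x+s)\big].$$

Cut before every $2M$-th stay. Then $a+b\le3$. With $z=x+s$, each summand is at most

$$4(\alpha+\xi)+4z-z(z-s).$$

The function $4z-z(z-s)$ increases on $[s,1]$, so it is at most $3+s$. It vanishes in the first segment. Each stay is preceded by a cut with probability $1/(2M)$. Taking expectations and summing over processors gives $6PQ\le4R+(3R+Y')/2$, that is,

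$$12\,PQ\le11R+Y'.\tag{7}$$

*Second segmentation.* Cut before every $M$-th stay. Then $a+b\le2$, so $ab\le1$. Each summand in the second inequality of (6) is at most $b+1\le2-s+\xi$. In the first segment it is at most $1+\xi$. Hence

$$2\,PQ\le2R-Y'+R_X+PM.\tag{8}$$

Adding twice (7) to (8) and using $Y'\le Y+R_S$ proves (4).

*Third segmentation.* Let $\ell M=\lceil2(\lambda^2-1)M\rceil$, and cut before every $\ell M$-th X-stay. Then $\xi\le\ell$. The first inequality of Lemma 4 and AM–GM give

$$\sqrt2\,v\le\lambda\sum(s+\alpha)+\frac1\lambda\sum\Big(x\xi+\frac{\xi^2}2\Big).$$

We have $\xi^2\le\ell\xi$ and $x\xi\le\ell(1-s)$, and $x\xi=0$ in the first segment. Taking expectations and summing over processors,

$$\sqrt2\,PQ\le\lambda\Big(R_S+\frac Y\ell\Big)+\frac1\lambda\Big(R_X-Y+\frac{\ell R_X}2\Big).$$

Since $2(\lambda^2-1)\le\ell\le2(\lambda^2-1)+1/M$, this gives (5). ∎

### C. Parallel Lower Bounds

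We now use the fact that all processors share the same $T$ steps. Put

$$U=\Big(1-\frac{mn_1n_2}{PM}\Big)PT+PM.$$

**Lemma 6.** *For all three kernels, $R\le PT+2PM$. For SYRK and SYR2K, $Y\le U$. For SYMM, $Y\le U+R/2$, and also $Y\le\eta R+U/\eta$ for every $0<\eta\le1/2$.*

*Proof.* A stay of an input entry is initial or begins with a receive. A stay of an output entry is final or ends with a send. Each of the at most $PT$ transmitted words belongs to an input or to an output, so it accounts for at most one stay. This bounds $R$.

Just before and just after each step, every X-entry is stored somewhere. For inputs this follows from preservation. For outputs it holds because the initial value is part of some partial sum. At these moments, at most $PM-mn_1n_2$ S-stays are open in the whole machine.

Let $u'(e)M$ be the number of S-stays open on the processor of $e$ just before $e$ ends. Each processor has one receive and one send per step, and there are at most $PM$ initial and $PM$ final stays. Therefore

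$$\sum_{\text{input stays}}u(e)\le U,\qquad\sum_{\text{output stays}}u'(e)\le U.\tag{9}$$

In SYRK and SYR2K all X-entries are inputs, so $Y\le U$.

In SYMM, a stay of $C$ can begin without communication, so we relate beginnings to endings. Fix a processor and an integer $h\ge1$. Consider a maximal interval in which at least $h$ S-stays are open. It starts with an S-stay $e$ having $u(e)=h/M$. When it ends, at most $M-h$ stays of $C$ are open. So the number of $C$-stays beginning in the interval exceeds the number ending in it by at most $M-h$.

Let $\eta\ge0$. Sum this inequality over all processors, all $h>\eta M$ and all such intervals, and divide by $M$. The remaining levels $h\le\eta M$ contribute at most $\eta$ to each $u(e)$. We obtain

$$Y\le\sum_{B\text{-stays}}u(e)+\sum_{C\text{-stays}}\big(\eta+u'(e)\big)+\sum_{\substack{\text{S-stays}\\u(e)>\eta}}\big(1-u(e)\big).$$

For $\eta=0$, (9) gives $Y\le2U+R_S$. Averaging with $Y\le R_X$ yields $Y\le U+R/2$.

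For $0<\eta\le1/2$, every term of the first and third sums is at most $(1/\eta-1)u(e)$. Both sums run over input stays. By (9), $Y\le(1/\eta-1)U+\eta R+U$. ∎

**Theorem 7.** *Assume the model of §III-B and (2). Let $y=\sigma$ for SYRK and SYR2K, and let $y=\min\{1,\ \tfrac12+\sigma,\ 2\sqrt\sigma\}$ for SYMM. Every algorithm satisfies*

$$\limsup\frac QT\;\le\;\min\left\{\frac{25+y}{26},\ \ \inf_{1<\lambda\le\sqrt2}\frac{\lambda+c(\lambda)\,y}{\sqrt2}\right\}.$$

*Proof.* Inequality (4), $Y\le R$ and Lemma 6 give $Q\le T+O(M)$. Hence $M=o(T)$ by (3). It follows that $R\le(1+o(1))PT$ and $U=(\sigma+o(1))PT$.

Lemma 6 now gives $Y\le(y+o(1))PT$. For the term $2\sqrt\sigma$, take $\eta=\sqrt\sigma$ if $0<\sigma\le1/4$, and take $\eta$ arbitrarily small if $\sigma=0$. For $\sigma>1/4$ this term exceeds 1 and is irrelevant. Substitute into (4) and (5), noting that $c(\lambda)\ge0$. ∎

## V. Triangle Block and Square Tile Partitions

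A processor holding a triangle block performs about $\sqrt{M/2}$ products per streamed word. A processor holding a square tile of a nonsymmetric matrix performs about $\sqrt M/2$. We divide the products so that both kinds of processor can be kept busy.

Until §VI-C, assume that the operands fill at most $(1-\delta)PM$ words for a fixed $\delta>0$. Fix $\varepsilon>0$ and three parameters:

- $0<w\le\sigma$, the fraction of processors computing on triangle blocks;
- $0\le\phi\le\rho$, the fraction computing on tiles;
- $d\in\{1,2\}$, where $d=2$ means that servers are used, which we allow only for SYMM and only if $2w+\phi\le1$.

Put

$$D=dw+\frac\phi{\sqrt2},\qquad f=\frac{\phi}{\sqrt2\,D}<1.$$

About a fraction $f$ of the products will be performed on tiles.

Fix a large odd prime $q$. We write $\lesssim$ and $\approx$ for relations that hold, along the sequence of instances, up to a factor that tends to 1 as $q\to\infty$. Constants in $O(\cdot)$ may depend on the parameters fixed so far.

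### A. Panels and Layers

Split the rows into $q^2$ groups of size $\nu$, indexed by the points of the affine plane of order $q$. Split the columns into $q+1$ groups of size $\kappa$, indexed by $0,\dots,q$. Pad with zeros so that $\nu$ and $\kappa$ are multiples of $\lfloor\sqrt M\rfloor$. This changes the dimensions by a factor $1+o(1)$.

A *panel* is the submatrix of one nonsymmetric matrix given by one row group and one column group. There are $Z=mq^2(q+1)$ panels. Cut each into square tiles of side $\lfloor\sqrt M\rfloor$, and give each tile its own processor. This takes $(\rho+o(1))P$ processors.

Each of the $q^2+q$ lines of the plane determines a set of $q\nu$ rows. Divide this set into $g$ parts of at most $\lfloor\sqrt{2M}/q\rfloor$ rows, taking the least possible $g\equiv1\pmod{q(q-1)}$. Then $g\sim n_1/\sqrt{2M}\to\infty$. Lemma 2, applied to the parts, gives

$$p=\frac{g(g-1)}{q(q-1)}\sim\frac{n_1^2}{2M\,q(q-1)}$$

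sets of at most $\sqrt{2M}$ rows. These sets cover all pairs of rows of the line, and every row lies in equally many of them.

Assign each S-entry with both indices on the line, diagonal entries included, to one set containing those indices. A *layer* for the line consists of $p$ processors, one per set, each storing a word for every entry assigned to its set. Each needs at most $M+\sqrt M$ words.

Form as many layers as possible from the processors without tiles. Since

$$(q^2+q)\,p\approx \frac{n_1^2}{2M}\le(\sigma-\delta+o(1))P,$$

there are at least $q^2+q$ layers when $q$ is large. In particular, $p\le P/q^2$.

### B. Assignment of Products

Number the parallel classes of lines $0,\dots,q$, and let $h=\lfloor f(q+1)\rfloor\le q$. Call a pair consisting of a line $L$ and a column group $k$ *tiled* if

$$(\operatorname{class}(L)+k)\bmod(q+1)<h.$$

Each line is tiled for $h$ column groups. For each column group, exactly $h$ of the $q+1$ lines through any point are tiled. On each line, orient the pairs of points so that every point has out-degree $(q-1)/2$.

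Consider a product whose column lies in group $k$.

1. Suppose its rows lie in different groups, which span a line $L$, and $(L,k)$ is tiled. Name the rows $i,j$ so that the orientation goes from the group of $i$ to that of $j$. Assign the product to the tile containing its X-entry in row $i$.
2. Suppose its rows lie in different groups, which span $L$, and $(L,k)$ is not tiled. Assign the product to $L$.
3. Suppose its rows lie in one group, as happens for diagonal products. Assign it to a fixed line through that point that is not tiled for $k$. Such a line exists because $h\le q$.

Every product is assigned exactly once. The work consists of two kinds of *task*.

- A processor in a layer processes one column. It streams the at most $m\sqrt{2M}$ X-entries of that column in its row set. Each line has $(q+1-h)\kappa\approx(1-f)n_2$ columns to process.
- A processor with a tile $I\times J$ processes one row $j$. It streams the S-entries $\{i,j\}$ for $i\in I$, and the entries in row $j$ and columns $J$ of the other nonsymmetric matrix ($A$ itself for SYRK). These are at most $2\sqrt M$ words. Each panel has $h(q-1)\nu/2\lesssim fn_1/2$ rows to process.

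Streaming an input means fetching it before the task. Streaming an output means delivering a partial sum after the task.

## VI. Limited Memory Parallel Algorithms

### A. Data Distribution and Algorithm

The algorithm runs in $K$ phases, where $K$ is a large fixed multiple of $Z$, and hence of $q^2+q$. Constants in $O(\cdot)$ do not depend on $K$.

In phase $t$, layer $i$ is used for line $(i+t)\bmod(q^2+q)$. Every line thus has a layer in every phase. The first $\Lambda=\lfloor(1-1/q)wP/p\rfloor$ layers are *active*. So are the $Z'=\lfloor\phi Z/\rho\rfloor$ panels numbered $t+1,\dots,t+Z'$ modulo $Z$.

Over all phases, each line receives $K\Lambda/(q^2+q)$ active layers, and we divide its columns evenly among them. Each panel is active $KZ'/Z$ times, and we divide its rows evenly among those phases. If $\phi=0$, panels have no work.

An active layer or panel gets one *proxy* word for each entry that it streams in the phase. The proxy is a copy of an input, or an accumulator for an output. The proxies for each matrix are dealt evenly among a set of *hosts*:

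- An active panel hosts its own proxies.
- If $d=1$, an active layer hosts its own proxies.
- If $d=2$, each active layer has its own $p$ inactive processors as hosts. There are enough of them because $2w+\phi\le1$.

Every entry also has one *master* word. For an X-entry, this is its word in a tile. If $n_1^2>\varepsilon PM/2$, the master of an S-entry is any one of its words in the layers. Otherwise the S-masters are additional words, dealt evenly among all processors.

**Algorithm 1** (SYRK, SYR2K or SYMM at positive occupancy).

For $t=1,\dots,K$:

1. Move the masters to their positions for phase $t$.
2. Copy input masters to the layers and proxies. Set all output words other than masters to zero.
3. Perform the tasks of the phase, streaming from and to the proxies.
4. Add all partial sums into their masters, and free all other words.

Finally, move the masters to the required output distribution.

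The initial and final distributions are arbitrary, with one word per entry and at most $M$ words per processor.

### B. Cost Analysis

We first show that Step 3 needs only small buffers.

**Lemma 8.** *Suppose each task streams $O(\sqrt M)$ words. Suppose also that in total each processor sends at most $H$ and receives at most $H$ words, where $H\ge M$. Then the tasks can be performed in $(1+o(1))H$ steps with $O(M^{3/4})$ buffer words per processor.*

*Proof.* Describe each task by a vector with four coordinates per processor. They count the words sent and received for fetches, and the words sent and received for deliveries. Each vector has coordinate sum $O(\sqrt M)$.

Choose $r$ with $M^{3/4}/2<H/2^r\le M^{3/4}$, and apply Lemma 3 recursively to depth $r$. The errors form a geometric series. So in every coordinate, each of the $2^r$ resulting batches has at most $2^{-r}$ of the total plus $O(\sqrt M)$.

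Deliver the results of each batch while fetching the operands of the next. By Lemma 1, each of the $2^r+1$ rounds takes $H/2^r+O(\sqrt M)$ steps. A processor buffers at most two batches at a time. ∎

*a) Communication within a phase.* An active layer processes

$$\approx\frac{(1-f)n_2(q^2+q)}{K\Lambda}\approx\frac{(1-f)\,n_1^2n_2}{2MKwP}$$

columns. This is $\Theta(n_1/K)$, so rounding is negligible. Each of its processors therefore streams

$$\lesssim\frac{(1-f)Q}{Kw}=\frac{dQ}{KD}$$

words. By (3), each processor of an active panel streams

$$\lesssim2\sqrt M\cdot\frac{fn_1}2\cdot\frac\rho{K\phi}\approx\frac Q{KD}$$

words.

Within a layer or panel, all proxies for the same matrix are used equally often, and at most $O(n_2/\sqrt M)=o(Q)$ times. Each host thus carries the average load up to $o(Q)$.

Suppose a group hosts its own proxies, and each member fetches at most $F$ words and delivers at most $G$. Then each member sends at most $F+G+o(Q)$ words and receives at most as many.

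When $d=2$, a processor of an active layer receives only entries of $B$ and sends only partial sums of $C$. Each direction carries half of its streamed words. Its hosts carry the same amounts in the opposite directions and have no other traffic.

In all cases each processor sends $\lesssim Q/(KD)$ words and receives $\lesssim Q/(KD)$ words. By Lemma 8, Step 3 takes $\lesssim Q/(KD)$ steps.

*b) Communication between phases.* An X-entry has $O(1)$ words, and an S-entry has $O(PM/n_1^2)$ words. If $n_1^2>\varepsilon PM/2$, the latter is $O(1)$. Otherwise each processor has $O(n_1^2/P)$ S-masters. In either case each processor sends and receives $O(M)$ words in Steps 2 and 4. These take $O(M)$ steps by Lemma 1, with partial sums added as they arrive.

For Step 1, let $M_1$ be the largest number of masters on a processor before or after the move. Add dummy words so that each processor sends and receives exactly $M_1$ words, counting transfers to itself. Lemma 1 splits these transfers into $M_1$ perfect matchings. The move therefore takes $O(M)$ steps and one spare word. The final move is the same.

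These costs total $O(KM)=o(Q)$, so

$$T\lesssim Q/D.\tag{10}$$

*c) Memory requirement.* A layer has $O(n_1^2/K)$ proxies on $p=\Theta(n_1^2/M)$ hosts. A panel has $O(n_1(\nu+\kappa)/K)$ proxies on at least $\nu\kappa/M$ hosts. By (3), both amount to $O(M/K)$ words per host.

Separate S-masters take at most $\varepsilon M/3$ words per processor. Tiles and triangle blocks take at most $M+\sqrt M$, and buffers take $o(M)$. For large $K$, the total is at most $(1+\varepsilon)M$.

### C. Optimality

**Theorem 9.** *In the model of §III-B and under (2), each kernel has an algorithm that uses $(1+o(1))M$ words per processor and takes time*

$$T\le\frac{(1+o(1))\,Q}{1-(1-1/\sqrt2)\,\theta}.$$

*Proof.* First suppose that the operands fill at most $(1-\delta)PM$ words. For SYRK and SYR2K, take $(w,\phi,d)=(\sigma,\rho,1)$. For SYMM, take $w=\min\{\sigma,1/2\}$, $\phi=1-2w=\theta$ and $d=2$. In both cases $D=1-\theta+\theta/\sqrt2$. By (10), choosing $q$ and then $K$ large gives time at most $(1+\varepsilon)Q/D$ and memory at most $(1+\varepsilon)M$ on all sufficiently late instances.

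In general, apply this with $M/(1-\delta)$ in place of $M$. The occupancy becomes $(1-\delta)\rho$, and $D$ is continuous in the occupancy. Let $\delta$ and $\varepsilon$ tend to zero sufficiently slowly along the sequence. ∎

**Corollary 10.** *In the model of §III-B and under (2), the optimal time satisfies (1). Moreover:*

1. *SYMM can be performed in time $(1+o(1))Q$ if and only if $\rho\le1/2$.*
2. *SYRK and SYR2K require time at least $(1-o(1))Q/(1-\rho/26)$.*
3. *If $\rho=1$, the optimal time of each kernel is $(\sqrt2+o(1))Q$.*

*Proof.* In Theorem 7, $y=1-\theta$ for SYRK and SYR2K, and $y\le1-\theta/2$ for SYMM. Its first bound and Theorem 9 give (1) and the first two claims. If $\rho=1$, then $y=0$. Letting $\lambda\to1$ in its second bound gives $T\ge(\sqrt2-o(1))Q$, which matches Theorem 9. ∎

The value $\sqrt2\,Q=2N/(P\sqrt M)$ is the bound for a general matrix multiplication with the same number of products.

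Finally, the loss disappears if we count words per processor instead of time.

**Theorem 11.** *In the model of §III-B and under (2), each kernel has an algorithm with $(1+o(1))M$ words per processor in which every processor sends at most $(1+o(1))Q$ words and receives at most $(1+o(1))Q$ words. The leading constant is optimal.*

*Proof.* Use Algorithm 1 with $(w,\phi,d)=(\sigma,0,1)$. Only the $W=\Lambda p\le\sigma P$ processors of active layers communicate in Step 3. Each sends and receives $\lesssim Q/(K\sigma)$ words per phase.

Step 1 allows any relabelling of the processors. In phase $t$, give the active roles to processors $tW+1,\dots,(t+1)W$ modulo $P$. Each processor is then active at most $K\sigma+1$ times. Its total in each direction is $\lesssim(1+1/(K\sigma))Q$. Choose $K$ large, and remove $\delta$ and $\varepsilon$ as in Theorem 9.

For optimality, (4) gives $R\ge PQ-PM$. By the first paragraph of the proof of Lemma 6, at least $R-2PM$ words are transmitted. Some processor therefore receives at least $Q-3M$ words. ∎

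## VII. Conclusion

In the regime studied here, the memory-dependent bound of [1] gives the correct number of words per processor at every occupancy. Attaining it in time requires almost all nonsymmetric entries to be streamed through processors that are almost full of symmetric entries, and storing the operands limits how many such processors exist at once. In SYMM, such a processor streams in both directions, so half of the machine suffices. In SYRK and SYR2K it streams only inward, so almost the whole machine is needed.

The exact constant for $0<\theta<1$ remains open. Our time lower bounds use the preservation of inputs, and we have not determined how much is gained by overwriting them. We have also not optimized latency or the balance of arithmetic within a phase.

## References

[1] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, M. Vérité, "Communication lower bounds and optimal algorithms for symmetric matrix computations," *ACM Trans. Parallel Comput.*, 2025. arXiv:2409.11304.

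[2] O. Beaumont, L. Eyraud-Dubois, M. Vérité, J. Langou, "I/O-optimal algorithms for symmetric linear algebra kernels," *SPAA*, 2022. arXiv:2202.10217.

[3] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, "Parallel memory-independent communication bounds for SYRK," *SPAA*, 2023.

[4] E. Agullo et al., "On the arithmetic intensity of distributed-memory dense matrix multiplication involving a symmetric input matrix (SYMM)," *IPDPS*, 2023.

[5] J.-W. Hong, H. T. Kung, "I/O complexity: The red-blue pebble game," *STOC*, 1981.

[6] D. Irony, S. Toledo, A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.* 64, 2004.

[7] T. M. Smith, B. Lowery, J. Langou, R. A. van de Geijn, "A tight I/O lower bound for matrix multiplication," arXiv:1702.02017.

[8] G. Kwasniewski et al., "Red-blue pebbling revisited: Near optimal parallel matrix-matrix multiplication," *SC*, 2019. arXiv:1908.09606.

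[9] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, "Tight memory-independent parallel matrix multiplication communication lower bounds," arXiv:2205.13407.

[10] L. Eyraud-Dubois, G. Iooss, J. Langou, F. Rastello, "Tightening I/O lower bounds through the hourglass dependency pattern," arXiv:2404.16443.

[11] M. D. Schatz, R. A. van de Geijn, J. Poulson, "Parallel matrix multiplication: A systematic journey," *SIAM J. Sci. Comput.* 38, 2016.

[12] Y. Jiang et al., "A unified architecture for accelerating distributed DNN training in heterogeneous GPU/CPU clusters," *OSDI*, 2020.

[13] D. König, "Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre," *Math. Ann.* 77, 1916.

[14] R. M. Wilson, "An existence theory for pairwise balanced designs, III," *J. Combin. Theory Ser. A* 18, 1975.

[15] J. Beck, T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.* 3, 1981.
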